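# Population-specific minimax rates for heterogeneity-aware integrative regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative regression is meant to improve genetic prediction in underrepresented populations. The guarantee of Molstad et al. (2023) controls only the error summed over populations, and it deteriorates as sample sizes become unequal. We bound the error of each population, and of each set of populations, separately. After a reweighting of the penalty, a population pays for variable selection only according to its share of the signal. This holds for the two-step estimator, with no approximation error from the pilot variances, and for the exact penalized likelihood estimator. We also determine the minimax rate for any number of populations, sample sizes and error variances, and attain it in polynomial time. We require no minimum signal strength, irrepresentable condition, or closeness of coefficients across populations.

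## 1 Introduction

In genomic studies, some ancestral groups are far better represented than others. Fitting the groups jointly should help the small ones, because the same SNPs tend to matter in every group even when their effects differ. A guarantee for such a fit should therefore describe the error in the small group.

Consider $J$ independent samples

$$y_j=X_j\beta_{*j}+\sigma_j\xi_j,\qquad X_j\in\mathbb R^{n_j\times p},\quad j\in[J],\tag{1}$$

and let $n=\sum_jn_j$. The nonzero rows of $B_*=(\beta_{*1},\dots,\beta_{*J})$ lie in a set $S$ of size $s\ge1$. Molstad et al. (2023, Theorem 1) study a group lasso with pilot standard deviations $\tilde\sigma_j$. When $\underline\pi\le n_j/n\le\bar\pi$, they show with probability at least $1-p^{1-k_1}$ that

$$\|\tilde B-B_*\|_F^2\le\frac{64\tilde\sigma_{\max}^2s}{\kappa_M^2}\,\frac{\bar\pi}{\underline\pi^2}\,\max_j\frac{\sigma_j^2}{\tilde\sigma_j^2}\,\frac{J+2k_1\log p}{n}+\text{approximation errors}.\tag{2}$$

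Here $\kappa_M$ is a restricted eigenvalue, and the approximation errors grow with the pilot errors and with $B_*$. For $J=2$, as in their application, (2) shows no gain over separate lasso fits.

To describe what a population can gain, let $v_j=\sigma_j^2/n_j$ and $\Gamma_{kj}=B_{*kj}/\sqrt{v_j}$. For a nonempty $A\subset[J]$, define

$$w_k(A)=\frac{\sum_{j\in A}\Gamma_{kj}^2}{\sum_{j\in[J]}\Gamma_{kj}^2},\qquad m_A(\eta)=\#\{k:w_k(A)>\eta\},$$

with $0/0=0$. We call $w_k(A)$ the *share* of $A$ in the signal of SNP $k$. Put $L=\log(ep/s)$. Suppose population $j$ has share at most $\eta$ in all but $m$ SNPs. We prove that the minimax squared error for $\beta_{*j}$ has order

$$\frac{\sigma_j^2}{n_j}\Big[s+\min\Big\{sL,\ mL+s\eta\big(L+\sqrt{(J-1)L}\big)\Big\}\Big].\tag{3}$$

If standardized effects have comparable magnitudes across populations, then $\eta\asymp n_j/n$. For bounded $J$, (3) then becomes

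$$\sigma_j^2\Big(\frac{s+mL}{n_j}+\frac{sL}{n}\Big).\tag{4}$$

Thus the cost of finding the shared SNPs is divided by the *total* sample size, although no coefficients are pooled.

Theorem 1 shows that a single convex fit attains (3) for every population when $J\lesssim L$. Theorems 2 and 3 give matching upper and lower bounds for all $J$ and all sets $A$. Taking $A=[J]$ gives the sharp form of (2). Theorem 4 allows a target sample too small for any consistent estimate based on that sample alone.

## 2 Methodology

### 2.1 Penalized maximum likelihood estimator

For a matrix $U$, subscripts select rows and superscripts select columns. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|U\|_{1,2}=\sum_k\|U_k\|$.

Following Städler et al. (2010), Molstad et al. use the parameters $\rho_j=1/\sigma_j$ and $\theta_j=\rho_j\beta_j$. Their theory concerns

$$\frac1{2n}\sum_j\big\{\|\rho_jy_j-X_j\theta_j\|^2-2n_j\log\rho_j\big\}+\lambda'\|\Theta\|_{1,2},$$

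with $\rho_j$ fixed at $1/\tilde\sigma_j$ and $\lambda'=2\sqrt{\bar\pi}\max_j(\sigma_j/\tilde\sigma_j)(\sqrt J+\sqrt{2k_1\log p})/\sqrt n$.

This penalty can harm the smaller population. Let $J=2$, $n_1<n_2$, $X_j^\top X_j=n_j\mathrm{Id}$, $\sigma_j=\tilde\sigma_j=1$ and $\beta_{*1}=\beta_{*2}=t1_S$. By the first-order conditions, as $t\to\infty$ each coefficient of population 1 in $S$ is shrunk by $\lambda'n/(\sqrt2n_1)$. The limiting squared bias is at least $4k_1(n_2/n_1)\,s\log p/n_1$. This exceeds the separate lasso rate by the factor $n_2/n_1$.

### 2.2 A sample-size-weighted parameterization

Let $Z_j=X_j/\sqrt{n_j}$. We penalize $U^j=\sqrt{n_j}\theta_j$ and minimize

$$\sum_j\Big\{\tfrac12\|\rho_jy_j-Z_jU^j\|^2-n_j\log\rho_j\Big\}+\lambda\|U\|_{1,2}.\tag{5}$$

The **exact estimator** minimizes over $(U,\rho)$. The **two-step estimator** fixes $\hat\rho_j=1/\tilde\sigma_j$ and minimizes over $U$. Both return $\hat\beta_j=\hat U^j/(\hat\rho_j\sqrt{n_j})$. With equal sample sizes, these are the estimators of Molstad et al. without the entrywise penalty, which their theorem also omits.

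### 2.3 Relation to existing approaches

Lounici et al. (2011) obtained the summed rate $s(J+\log p)$ for the multi-task group lasso. Ren et al. (2016) extended it to unknown unequal variances and comparable sample sizes. Li et al. (2023) and Li and Li (2026) obtain $\log(ep/s)$ in place of $\log p$ and exploit further structure within rows. Applied to one population, a summed bound does not remove its selection cost.

Population-specific bounds are available when coefficients are close or equal across populations (Li et al., 2022; Duan and Wang, 2023; Lim and Kolar, 2026; Li and Li, 2026). Our coefficients may even have opposite signs. Another route is to recover $S$ exactly and refit (Obozinski et al., 2011; Wang and Honorio, 2021), which requires incoherence and minimum signal conditions.

The closest idea is *task diversity* in representation learning (Tripuraneni et al., 2020; Du et al., 2021). There, a target task is fitted on a representation learned from other tasks. A bound on the shares is a sparse analogue of that condition. The scale $\log p+\sqrt{J\log p}$ is known from group selection in the normal means model (Kolar et al., 2011; Butucea et al., 2023). We know of no earlier population-specific bound of the form (4) for the joint fit (5), and of no earlier derivation of (3).

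The proofs use several established devices:

- leave-out comparisons (El Karoui et al., 2013);
- counting selected variables through sparse eigenvalues (Zhang and Huang, 2008; Bickel et al., 2009);
- tuning at the level $\log(ep/s)$ (Bellec et al., 2018);
- forward–backward selection (Zhang, 2011; Jalali and Sanghavi, 2012) and decreasing thresholds (Ndaoud, 2020).

## 3 Statistical properties

Write $ZD$ for the vector that stacks the $Z_jD^j$. We use the following conditions.

- **C1.** (Standardization) Every column of every $Z_j$ has norm at most one.
- **A1.** (Normal errors) The $\xi_j\sim N(0,\mathrm{Id})$ are independent.
- **A2.** (Restricted eigenvalue) There is $\kappa>0$ with $\|ZD\|^2\ge2\kappa\|D\|^2$ whenever $\|D_{S^c}\|_{1,2}\le3\|D_S\|_{1,2}$.
- **A3.** (Sparse eigenvalues) For some $0<a\le1\le b$ and an integer $d\le\min_jn_j$, we have $a\|u\|^2\le\|Z_ju\|^2\le b\|u\|^2$ for all $j$ and all $d$-sparse $u$.
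- **A4.** (Pilots) Each $\tilde\sigma_j$ is a function of $(y_j,X_j)$. For some $\omega\ge1$, with probability at least $1-\delta$, $\sigma_j/2\le\tilde\sigma_j\le\omega\sigma_j$ for all $j$.
- **A4′.** (Bounded signal-to-noise ratio) $\|X_j\beta_{*j}\|^2\le h\,n_j\sigma_j^2$ for all $j$.

C1 and A1 are as in Molstad et al. A2 is the weakest case, $M=0$, of their eigenvalue condition, so one may take $\kappa\ge\kappa_M$. A3 is the sparse Riesz condition of Zhang and Huang (2008), which is more restrictive than A2 for the values of $d$ used below. We assume nothing about the ratios $n_j/n$.

A4 does not require consistent pilots. The scaled lasso (Sun and Zhang, 2012) is one choice. Under A4′, even $\tilde\sigma_j=\|y_j\|/\sqrt{n_j}$ satisfies A4, with $\omega=2+\sqrt h$ and $\delta=2\sum_je^{-n_j/8}$. We need A4′ only for the exact estimator, whose variance estimates are inflated by large signals (Sun and Zhang, 2010).

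We first record what the assumptions behind (2) already give.

**Lemma 1.** *Assume C1, A1 and A2. Let the pilots be arbitrary, and let $\lambda=2\max_j(\sigma_j/\tilde\sigma_j)(\sqrt J+\sqrt{2k_1\log p})$. With probability at least $1-p^{1-k_1}$, the two-step estimator satisfies*

$$\sum_j\frac{n_j}{\tilde\sigma_j^2}\|\hat\beta_j-\beta_{*j}\|^2\le\frac{9s}{2\kappa^2}\max_j\frac{\sigma_j^2}{\tilde\sigma_j^2}\,(J+2k_1\log p).$$

This improves (2): both approximation errors vanish, and $64\bar\pi/\underline\pi^2$ becomes $9/(2\underline\pi)$. It is the argument of Lounici et al. (2011), centered at a rescaled truth, and we do not regard it as the new contribution.

From now on, $C$ and $c$ denote positive constants that depend only on $a$, $b$, and $\omega$ or $h$. Their values may change between occurrences. Fix $\ell\ge L$ and $0<x\le s\ell$, and put

$$v_A=\sum_{j\in A}v_j,\qquad \bar v_A=\max_{j\in A}v_j.$$

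**Theorem 1.** *Assume C1, A1, and A3 with $d\ge Cs$. Let $\lambda=4(\sqrt J+\sqrt{2\ell})$. For the two-step estimator, assume A4. For the exact estimator, assume A4′ and put $\delta=6p\sum_je^{-n_j/(Cs)}$. Then for each nonempty $A\subset[J]$, with probability at least $1-\delta-(p/s)e^{-\ell}-e^{-x}$,*

$$\sum_{j\in A}\|\hat\beta_j-\beta_{*j}\|^2\le C\Big[sv_A+\bar v_A\Big\{x+(J+\ell)\min_{0\le\eta\le1}\big(m_A(\eta)+s\eta\big)\Big\}\Big].\tag{6}$$

The estimator does not depend on $A$ or on the shares. The term $sv_A$ is the error of an oracle that knows $S$. The choice $\ell=k_1\log(ep)$ requires no knowledge of $s$, and it has order $L$ when $s\le p^{1-\epsilon}$ for a fixed $\epsilon>0$.

Suppose that, for all but $m$ SNPs,

$$B_{*kj}^2/\sigma_j^2\le C\sum_i(n_i/n)B_{*ki}^2/\sigma_i^2.$$

Those SNPs have $w_k(\{j\})\le Cn_j/n$, so (6) gives (4) for bounded $J$. In the example of Section 2.1, the error of the smaller population falls from order $(n_2/n_1)s\log p/n_1$ to $s/n_1+s\ell/n$.

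## 4 A stepwise refinement for many populations

The factor $J+\ell$ in (6) cannot be reduced for (5). With orthogonal designs, known variances and large signals, the squared bias in population $j$ tends to $v_j\lambda^2\sum_kw_k(\{j\})$. When $J\gg\ell$, another estimator does better.

### 4.1 Algorithm

Fix the target set $A$. Let $I=[J]\setminus A$ and $\nu=\ell+\sqrt{|I|\ell}$. Let $\Pi_{i,T}$ be the projection onto the columns of $X_i$ indexed by $T$. Define

$$H(T)=\sum_{i\in I}\frac{n_i}{n_i-|T|}\,\frac{\|(\mathrm{Id}-\Pi_{i,T})y_i\|^2}{\tilde\sigma_i^2},$$

with $H(T)=\infty$ if $|T|\ge\min_{i\in I}n_i$. The degrees-of-freedom factor centers the noise, which is what replaces $J$ by $\sqrt{J\ell}$. Let $K$ be a tuning constant.

1. Start from $T=\emptyset$ and $\tau=2^qK\nu$, where $q\ge0$ is the least integer for which $\tau\ge H(\emptyset)$.
2. While adding or deleting one SNP lowers $H(T)+2\tau|T|$ by at least $\tau$, make such a move.
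3. If $\tau>K\nu$, halve $\tau$ and return to Step 2. Otherwise set $\hat T=T$.
4. With $\tilde v_j=\tilde\sigma_j^2/n_j$ and $\lambda_A=4\{(\sum_{j\in A}\tilde v_j)^{1/2}+(2\ell\max_{j\in A}\tilde v_j)^{1/2}\}$, return

$$\check B\in\arg\min_{B\in\mathbb R^{p\times A}}\ \sum_{j\in A}\frac{\|y_j-X_jB^j\|^2}{2n_j}+\lambda_A\sum_{k\notin\hat T}\|B_k\|.$$

### 4.2 Statistical properties

We need one more condition on the pilots.

- **A5.** There are nonrandom $c_i\in[0,4]$ such that, on the event in A4, $|\sigma_i^2/\tilde\sigma_i^2-c_i|\le4\sqrt{s\ell/|I|}$ for all $i\in I$.

A5 is automatic when $|I|\le s\ell$. For any $J$, it holds for nonrandom pilots, and hence for pilots computed from held-out data after conditioning on those data.

**Theorem 2.** *Assume C1, A1 and A3–A5. There is $K=K(a,b,\omega)$ such that, if $d\ge Cs$, then with probability at least $1-\delta-(p/s)e^{-\ell}-2e^{-x}$,*

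$$\|\check B-B_*^A\|^2\le C\Big[sv_A+\bar v_A\Big\{x+\min_{0\le\eta\le1}\big(m_A(\eta)\ell+s\eta\nu\big)\Big\}\Big].\tag{7}$$

*On the same event, the algorithm makes at most $Cs(q+1)$ moves.*

For the lower bound, fix an integer $0\le m\le s$ and $\eta\in[0,1]$. Let $\mathcal B$ be the class of matrices with at most $s$ nonzero rows and $m_A(\eta)\le m$. Put

$$\mathcal R=sv_A+\bar v_A\min\Big\{sL,\ mL+s\eta\big(L+\sqrt{|I|L}\big)\Big\}.$$

**Theorem 3.** *Suppose that $m=s$, or that $\eta>0$ and $A\ne[J]$. Assume A1, and take any designs satisfying C1 and the upper bound in A3 for $s$-sparse vectors. Even if the variances are known, every estimator $B'$ satisfies*

$$\sup_{B_*\in\mathcal B}\Pr\big(\|B'-B_*^A\|^2\ge c\mathcal R\big)\ge1/4.$$

Take $\ell=L+x$ with $x$ a fixed large constant. Then (7) is at most a constant times $\mathcal R$ on $\mathcal B$, so $\mathcal R$ is the minimax rate. The algorithm attains it without knowing $m$ or $\eta$. For $A=\{j\}$ this rate is (3). For $A=[J]$ it is $s\sum_jv_j+sL\max_jv_j$, the sharp rate for the loss in (2).

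The convex bound (6) has order $\mathcal R$ for every $A$ when $J\lesssim L$. It also has this order for any $J$ when $A=\{j\}$, $m=0$ and $\eta\lesssim1/J$.

## 5 Accommodating a small target sample

For typical designs, A3 requires $n_j\gtrsim s\log(p/s)$ in every population. The target population can be exempted.

**Theorem 4.** *Let $A=\{j\}$, and impose C1 and A3 only on the other populations. Let $X_j$ have independent $N(0,\Sigma)$ rows, independent of all errors. Suppose $\Sigma$ has eigenvalues in $[a,b/2]$ and diagonal entries at most $1/2$. Then (6) for the two-step estimator, and (7), each remain valid whenever the corresponding right-hand side is at most $c\sigma_j^2$. The failure probability increases by at most $3e^{-cn_j}$. Theorem 3 also remains valid.*

For example, take $J=2$, bounded variances, and comparable effects with $m=0$. The two-step estimator is then consistent for $\beta_{*1}$ once $n_1\gg s$ and $n_2\gg s\ell$. Estimation from the first sample alone needs $n_1\gg sL$.

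## 6 Discussion

Shared sparsity alone can give a small population the oracle rate, provided the other populations hold most of the signal in its SNPs. Theorem 3 shows that the dependence on this share is unavoidable.

The results have limits. Theorems 1 and 2 use A3, whereas (2) and Lemma 1 need only a restricted eigenvalue. The constant $K$ depends on the bounds in A3 and A4. Obtaining $\log(ep/s)$ rather than $\log p$ uses the order of $s$. We have not treated the entrywise penalty or cross-validated tuning.

## Supplementary Material: proofs

### S.1 Preliminaries

Write $Z^\top$ for the adjoint of $D\mapsto ZD$. Let $G=Z^\top\xi$ and $\|D\|_+=\|D\|+\|ZD\|$. The constants $C,c$ never depend on $d$.

Let $\zeta$ be a centered Gaussian vector whose covariance has trace at most $\alpha^2$ and operator norm at most $\beta^2$. Gaussian concentration and integration of the tail give

$$\Pr(\|\zeta\|>\alpha+\beta\sqrt{2z})\le e^{-z},\qquad E(\|\zeta\|-\alpha-\beta\sqrt{2\ell})_+^2\le2\beta^2e^{-\ell}.\tag{S1}$$

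Split $u\in\mathbb R^p$ into blocks of $d$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|u\|_1/\sqrt d$. Hence A3 gives

$$\sqrt a\|u\|\le\|Z_ju\|+2\sqrt{b/d}\,\|u\|_1.\tag{S2}$$

**Lemma 2.** *Let $R\ge0$ and $\chi,\varrho,\Lambda,C_1>0$. Suppose $2C_1\Lambda\le\chi\varrho$ and*

$$\|D\|_+\le C_1\big(R+\|D_{T^c}\|_{1,2}/\varrho\big),\qquad R^2+\chi\|D_{T^c}\|_{1,2}\le\Lambda\|D\|_+.$$

*Then $\|D\|_+\le4C_1^2\Lambda$.*

*Proof.* The hypotheses give $\|D\|_+\le C_1(\Lambda\|D\|_+)^{1/2}+\|D\|_+/2$. ∎

We treat both estimators through their residual maps

$$\psi_j(u)=\rho_j(u)y_j-Z_ju.$$

For the two-step estimator, $\rho_j(u)=1/\tilde\sigma_j$. For the exact estimator, $\rho_j(u)$ minimizes the $j$th term of (5). It is the unique positive solution of $y_j^\top\psi_j(u)=n_j/\rho_j(u)$. In both cases, $Z^\top\psi(\hat U)/\lambda$ is a subgradient of $\|\cdot\|_{1,2}$ at $\hat U$. Moreover,

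$$\|\psi_j(u)-\psi_j(u')\|^2\le\langle\psi_j(u)-\psi_j(u'),Z_j(u'-u)\rangle.\tag{S3}$$

Indeed, the left side minus the right side is zero in the two-step case. In the exact case it is $n_j(\rho-\rho')(1/\rho-1/\rho')\le0$, where $\rho=\rho_j(u)$ and $\rho'=\rho_j(u')$. In particular, $\|\psi_j(u)-\psi_j(u')\|\le\|Z_j(u-u')\|$.

Combining (S3) with the subgradient inequality gives, for any $\bar U$ and $D=\hat U-\bar U$,

$$\|\psi(\hat U)-\psi(\bar U)\|^2\le\langle Z^\top\psi(\bar U),D\rangle+\lambda\big(\|\bar U\|_{1,2}-\|\hat U\|_{1,2}\big).\tag{S4}$$

In the exact case, set $\omega=2$ and lower $d$ to the required multiple of $s$, which preserves A3.

**Lemma 3.** *Under the conditions of Theorem 1, the following hold for all $j$ with probability at least $1-\delta$.*

1. *There is $r_j\in[1/\omega,2]$ such that $U_*^j=r_j\Gamma^j$ satisfies $\psi_j(U_*^j)=r_j\xi_j$.*
2. *For all $u,u'$, we have $\|u-u'\|_+\le C\{\|\psi_j(u)-\psi_j(u')\|+\|u-u'\|_1/\sqrt d\}$.*
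3. *We have $\|\hat\beta_j-\beta_{*j}\|\le C\sqrt{v_j}\,\|\hat U^j-U_*^j\|_+$.*

*Proof.* For the two-step estimator, take $r_j=\sigma_j/\tilde\sigma_j$ and use A4 and (S2).

For the exact estimator, rescale so that $\sigma_j=1$. Drop the index $j$, so that $n$ denotes $n_j$ within this proof. By Gaussian and chi-square tail bounds, with probability at least $1-\delta$ every population satisfies

$$\big|\|\xi\|^2-n\big|\le n/4,\qquad|\xi^\top Z\Gamma|\le n/4,\qquad\|Z^\top\xi\|_\infty\le\sqrt{n/d}.$$

Then $n/2\le y^\top\xi\le3n/2$, $\|\xi\|\le2\sqrt n$, and $\sqrt n/4\le\|y\|\le C\sqrt n$.

For part 1, take $r^2=n/y^\top\xi$. Then $\rho=r$ solves the equation defining $\rho(r\Gamma)$.

For part 2, write $\psi(u)-\psi(u')=ty-Z(u-u')$. Taking the inner product with $\xi$ gives

$$|t|\sqrt n\le4\|\psi(u)-\psi(u')\|+2\|u-u'\|_1/\sqrt d.$$

Now use $\|Z(u-u')\|\le\|\psi(u)-\psi(u')\|+|t|\|y\|$ and (S2).

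For part 3, let $\hat\psi=\psi(\hat U)$. The subgradient condition gives $\langle\hat U,Z^\top\hat\psi\rangle\ge0$ within each population, so $n=\hat\rho\,y^\top\hat\psi\ge\|\hat\psi\|^2$. Hence $n\le\hat\rho\|y\|\sqrt n$, and $\hat\rho\ge c$. With $\Delta=\hat U-r\Gamma$,

$$\sqrt n(\hat\beta-\beta_*)=\{\Delta-(\hat\rho-r)\Gamma\}/\hat\rho.$$

By (S3), $|\hat\rho-r|\|y\|\le2\|Z\Delta\|$. By A3 and A4′, $\|\Gamma\|\le\sqrt{hn/a}$. These bounds prove part 3. ∎

Let $|T|\le cd$. In part 2, use $\|u\|_1\le\sqrt{|T|}\|u\|+\|u_{T^c}\|_1$ and absorb the first term on the left. Then combine the columns by Minkowski's inequality. For any set of populations and $D=U-U'$, this gives

$$\|D\|_+\le C_1\big\{\|\psi(U)-\psi(U')\|+\|D_{T^c}\|_{1,2}/\varrho\big\},\qquad\varrho=\sqrt d.\tag{S5}$$

### S.2 Proof of Lemma 1

Let $r_j=\sigma_j/\tilde\sigma_j$ and $U_*=\Gamma\,\mathrm{diag}(r)$. Then $Z^\top\psi(U_*)=G\,\mathrm{diag}(r)$. By (S1), all rows of this matrix have norm at most $\lambda/2$ with probability at least $1-p^{1-k_1}$. For $D=\hat U-U_*$, (S4) gives

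$$\|ZD\|^2\le\tfrac\lambda2\big(3\|D_S\|_{1,2}-\|D_{S^c}\|_{1,2}\big).$$

Thus A2 applies, and $\|D\|\le3\lambda\sqrt s/(4\kappa)$. Square this and use $D^j=\sqrt{n_j}(\hat\beta_j-\beta_{*j})/\tilde\sigma_j$. ∎

### S.3 Proof of Theorem 1

Since $m_A(0)\le s$, restricting to $\eta\le1/2$ costs at most a factor of two. Fix such an $\eta$. Let $I=[J]\setminus A$, $\mathcal P=\{k:w_k(A)>\eta\}$ and $m=|\mathcal P|$. Then

$$\|\Gamma_k^A\|^2\le2\eta\|\Gamma_k^I\|^2\qquad(k\notin\mathcal P).\tag{S6}$$

Put $\varepsilon_k=2(\|G_k\|-\lambda/4)_+$. By (S1) and Markov's inequality, $\|\varepsilon\|^2\le8s$ except with probability $(p/s)e^{-\ell}$. Work on this event and on that of Lemma 3. The matrix $\tilde G=G\,\mathrm{diag}(r)$ then satisfies $\|\tilde G_k\|\le\lambda/2+\varepsilon_k$. In Steps 1–3 we allow $0<x\le s\ell+J$.

*Step 1: leave out $A$.* Let $V$ solve (5) using only the populations in $I$, with the same $\lambda$. Let $W=Z^\top\psi(V)/\lambda$ be the corresponding subgradient. Both are void if $I=\emptyset$. For $\Delta=V-U_*^I$, (S4) gives

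$$\|\psi(V)-\psi(U_*^I)\|^2+\tfrac\lambda2\|\Delta_{S^c}\|_{1,2}\le C\lambda\sqrt s\,\|\Delta\|.$$

By (S5) and Lemma 2, $\|\Delta\|_+\le C\lambda\sqrt s$.

Next, $\lambda W=\tilde G^I+Z^\top\{\psi(V)-\psi(U_*^I)\}$. If $T'$ consists of at most $d$ rows with $\|W_k\|>3/4$, then A3 and (S3) give

$$\tfrac\lambda4\sqrt{|T'|}\le\|\varepsilon\|+\sqrt b\,\|Z\Delta\|\le C\lambda\sqrt s.$$

Because $d$ is a sufficiently large multiple of $s$, the set

$$T=S\cup\{k:\|W_k\|>3/4\}$$

has size at most $Cs$. It depends only on the data in $I$. Conditioning on those data and applying (S1), we have, outside a further event of probability $e^{-x}$,

$$\|G_T^A\|^2\le2|A||T|+4bx.\tag{S7}$$

*Step 2: choose a comparison point.* Let

$$F=\{k\notin\mathcal P:\|V_k\|<\|U_{*k}^I\|/2\}\subset S.$$

Define $\bar U^I=V$, and let $\bar U^A$ be $U_*^A$ with the rows in $F$ set to zero. On $F$ we have $\|U_{*k}^I\|\le2\|\Delta_k\|$. So (S6) gives

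$$\|\bar U^A-U_*^A\|_+^2\le C\eta\|\Delta\|^2\le Cs\eta\lambda^2.\tag{S8}$$

Put $t_k=\|\bar U_k^A\|/\|\bar U_k\|$, with $0/0=0$. This vanishes on $F$ and outside $S$. By (S6), $t_k^2\le C\eta$ on $S\setminus(\mathcal P\cup F)$. Hence $\|t\|^2\le m+Cs\eta$.

*Step 3: compare the two fits.* Let $D=\hat U-\bar U$ and $R=\|\psi(\hat U)-\psi(\bar U)\|$. For $j\in A$ we have $\psi_j(\bar U^j)=r_j\xi_j+f_j$, where $\|f\|^2\le Cs\eta\lambda^2$ by (S3) and (S8). Therefore (S4) gives

$$R^2\le\|f\|\|ZD\|+\sum_k\big\{\lambda\varphi_k+\langle\tilde G_k^A,D_k^A\rangle\big\},\qquad\varphi_k=\langle W_k,D_k^I\rangle+\|\bar U_k\|-\|\hat U_k\|.$$

If $k\notin T$, then $\|W_k\|\le3/4$, so $V_k=0$ and $\bar U_k=0$. The $k$th summand is at most

$$\tfrac{3\lambda}4\|D_k^I\|+\big(\tfrac\lambda2+\varepsilon_k\big)\|D_k^A\|-\lambda\|D_k\|\le\big(\varepsilon_k-\tfrac\lambda{11}\big)\|D_k\|,$$

because $(9/16+1/4)^{1/2}<10/11$.

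If $k\in T$, then $\varphi_k\le\sqrt2\,t_k\|D_k\|$. To see this, first suppose $\bar U_k^A=0$. Then $(W_k,0)$ is a subgradient of the norm at $\bar U_k$, so $\varphi_k\le0$. Otherwise, convexity gives $\varphi_k\le\langle(W_k,0)-\bar U_k/\|\bar U_k\|,D_k\rangle$. Since $\langle W_k,V_k\rangle=\|V_k\|$,

$$\big\|(W_k,0)-\bar U_k/\|\bar U_k\|\big\|^2\le2-2\|V_k\|/\|\bar U_k\|\le2t_k^2.$$

Summing over $k$ yields

$$R^2+\tfrac\lambda{11}\|D_{T^c}\|_{1,2}\le\Lambda\|D\|_+,\qquad\Lambda=\|f\|+\|\varepsilon\|+\sqrt2\lambda\|t\|+2\|G_T^A\|.$$

By (S7) and Step 2,

$$\Lambda^2\le C\{s|A|+x+\lambda^2(m+s\eta)\}\le Cs\lambda^2.$$

So (S5) and Lemma 2 give $\|D\|_+\le C\Lambda$. Together with (S8) and part 3 of Lemma 3, this proves

$$\sum_{j\in A}\|\hat\beta_j-\beta_{*j}\|^2/v_j\le C\{s|A|+x+\lambda^2(m_A(\eta)+s\eta)\}.\tag{S9}$$

*Step 4: remove the weights.* Order the populations in $A$ so that $v_{(1)}\ge v_{(2)}\ge\cdots$, and put $v_{(|A|+1)}=0$. Let $A_i$ consist of the first $i$ of them. Apply (S9) to each $A_i$, with $x+i$ in place of $x$. The further failure probabilities sum to at most $e^{-x}$, and $m_{A_i}(\eta)\le m_A(\eta)$. Multiplying the $i$th bound by $v_{(i)}-v_{(i+1)}$ and summing gives (6). ∎

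### S.4 Proof of Theorem 2

Let $\mathcal M(T)=\sum_{k\notin T}\|\Gamma_k^I\|^2$ be the signal missed by $T$. If $I=\emptyset$, then $\hat T=\emptyset$ and the next lemma is trivial.

**Lemma 4.** *On the event in A4, and outside an event of probability $e^{-s\ell}$, we have $|\hat T|\le Cs$ and $\mathcal M(\hat T)\le Cs\nu$. At most $Cs$ moves are made for each $\tau$.*

*Proof.* Let $r_i=\sigma_i/\tilde\sigma_i$ and $H_0=\sum_{i\in I}r_i^2\|\xi_i\|^2$. Define

$$H^+(T)=\sum_{k\in S\setminus T}\{H(T)-H(T\cup k)\},\qquad H^-(T)=\sum_{k\in T\setminus S}\{H(T\setminus k)-H(T)\}.$$

Write $t=|T|$ and $\bar t=t+s$. We claim that there is $C_2\ge1$, not depending on $K$, such that for all $T$ with $t\le d/4$,

$$\begin{gathered}-C_2\bar t\nu\le H(T)-H_0\le C_2\{\mathcal M(T)+\bar t\nu\},\\ H^+(T)\ge\mathcal M(T)/C_2-C_2\bar t\nu,\qquad H^-(T)\le C_2\{\mathcal M(T)+\bar t\nu\}.\end{gathered}\tag{S10}$$

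*The quadratic forms.* Fix $T$ and $i\in I$, and drop $i$ from $Z_i$ and $\Pi_{i,T}$. Write $Z_T$ for the columns of $Z$ in $T$. Put $\alpha_t=n_i/(n_i-t)$. Then $1\le\alpha_t\le\alpha_{t+1}\le2$ and $\alpha_{t+1}-\alpha_t\le4/n_i$.

The contributions of population $i$ to $H$, $H^+$ and $H^-$ are $r_i^2$ times quadratic forms in $Z\Gamma^i+\xi_i$. Their matrices are

$$\begin{aligned}Q&=\alpha_t(\mathrm{Id}-\Pi_T),\\ Q^+&=\alpha_{t+1}\sum_{k\in S\setminus T}u_ku_k^\top-|S\setminus T|(\alpha_{t+1}-\alpha_t)(\mathrm{Id}-\Pi_T),\\ Q^-&=\alpha_{t-1}\sum_{k\in T\setminus S}u_ku_k^\top-|T\setminus S|(\alpha_t-\alpha_{t-1})(\mathrm{Id}-\Pi_T).\end{aligned}$$

Here $u_k$ is the unit vector along $(\mathrm{Id}-\Pi_{T\setminus k})Z_k$.

For $k\notin T$, A3 gives $\|(\mathrm{Id}-\Pi_T)Z_k\|^2\ge a$. So the sum in $Q^+$ has operator norm at most $b/a$. For $k\in T$, $u_k$ is the $k$th column of $Z_T(Z_T^\top Z_T)^{-1}$ divided by its norm, and that norm is at least one by C1. So the sum in $Q^-$ has operator norm at most $1/a$.

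Each of $Q^\pm$ is a difference of two positive semidefinite matrices with the same trace, which is at most $2\bar t$. Also, $Q-\mathrm{Id}$ has trace zero and squared Frobenius norm at most $2t$. Thus $Q-\mathrm{Id}$, $Q^+$ and $Q^-$ all have trace zero, operator norm at most $C$, and squared Frobenius norm at most $C\bar t$.

*The signal.* The matrices $Q$ and $Q^\pm$ annihilate the columns $Z_k$ with $k\in S\cap T$. We may therefore replace $Z\Gamma^i$ by $f=Z_{S\setminus T}\gamma$, where $\gamma=\Gamma^i_{S\setminus T}$. All three quadratic forms in $f$ are at most $C\|\gamma\|^2$ in absolute value.

Let $f'=(\mathrm{Id}-\Pi_T)f$. By A3, $\|f'\|^2\ge a\|\gamma\|^2$. Since $\|f'\|^2=\gamma^\top Z_{S\setminus T}^\top f'$, it follows that $\|Z_{S\setminus T}^\top f'\|^2\ge a\|f'\|^2$. Using C1 and $n_i\ge d\ge8s/a$, we obtain

$$f^\top Qf\ge a\|\gamma\|^2,\qquad f^\top Q^+f\ge(a-4s/n_i)\|f'\|^2\ge a^2\|\gamma\|^2/2.$$

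*The noise.* In each of $H-H_0$, $H^+$ and $H^-$, the remaining term is $\sum_ir_i^2q_i$, where

$$q_i=\xi_i^\top M_i\xi_i+2g_i^\top\xi_i.$$

Here $M_i$ is one of the three trace-zero matrices, and $\|g\|^2=\sum_i\|g_i\|^2\le C\mathcal M(T)$. For nonrandom coefficients $c_i'$ bounded by 4, the Hanson–Wright inequality and the Gaussian tail bound give

$$\Pr\Big[\Big|\sum_ic_i'q_i\Big|>C\Big\{\sqrt{(|I|\bar t+\|g\|^2)z}+z\Big\}\Big]\le4e^{-z}.$$

Apply this to the $c_i$ of A5 with $z=6\bar t\ell$. Apply it also to all $2^{|I|}$ sign vectors with $z=6\bar t\ell+|I|$, which bounds $\sum_i|q_i|$.

We have $|r_i^2-c_i|\le4\vartheta$, where $\vartheta=\min\{1,\sqrt{s\ell/|I|}\}$. Also $\vartheta^2|I|\le\bar t\ell$ and $\vartheta|I|\le\bar t\nu$. Hence, except with probability $8e^{-6\bar t\ell}$,

$$\Big|\sum_ir_i^2q_i\Big|\le\Big|\sum_ic_iq_i\Big|+4\vartheta\sum_i|q_i|\le C\Big\{\bar t\nu+\sqrt{\mathcal M(T)\bar t\nu}\Big\}.$$

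There are at most $(ep/t)^t\le e^{\bar t\ell}$ sets of size $t$. The total failure probability is therefore at most $24\sum_{\bar t\ge s}e^{-5\bar t\ell}\le e^{-s\ell}$. Combining the signal and noise bounds through Young's inequality proves (S10).

*The path of the algorithm.* Take $K=4C_2^3$, so that $\nu\le\tau/(4C_2^3)$ throughout. Let $\Phi_\tau(T)=H(T)-H_0+2\tau|T|$. We show by induction that each run of Step 2 starts with $\Phi_\tau\le36C_2^2s\tau$ and $|T|\le10C_2^2s$. The first run does so because $\Phi_\tau(\emptyset)\le H(\emptyset)\le\tau$.

By (S10), $\Phi_\tau(T)\ge\tau(t-s)$ whenever $t\le d/4$. Each move changes $t$ by one and lowers $\Phi_\tau$ by at least $\tau$. If $d/4\ge37C_2^2s+1$, then $t$ never exceeds $37C_2^2s$, and the run makes at most $37C_2^2s$ moves.

When the run stops, $H^+(T)\le3s\tau$ and $H^-(T)\ge(t-s)\tau$. So (S10) gives

$$\mathcal M(T)\le3C_2s\tau+\frac{\bar t\tau}{4C_2},\qquad(\bar t-2s)\tau\le3C_2^2s\tau+\frac{\bar t\tau}2.$$

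Thus $\bar t\le10C_2^2s$, $\mathcal M(T)\le5.5\,C_2s\tau$, and $H(T)-H_0\le8C_2^2s\tau$. It follows that $\Phi_{\tau/2}(T)\le36C_2^2s(\tau/2)$, which completes the induction. The last run has $\tau=K\nu$. ∎

We now analyze Step 4 of the algorithm. By comparison with $\eta=0$, we may assume $\eta\le1/2$ and $\eta\nu\le\ell$. Keep $\mathcal P$ and $m$ from Section S.3. Let $T=\hat T\cup\mathcal P$, and let $\bar B$ equal $B_*^A$ on the rows in $T$ and zero elsewhere. By (S6) and Lemma 4,

$$\|\bar B-B_*^A\|_+^2\le C\bar v_A\eta\,\mathcal M(\hat T)\le C\bar v_As\eta\nu.\tag{S11}$$

Let $G'=G^A\mathrm{diag}(\sqrt{v_j})$, $\lambda_0=\sqrt{v_A}+\sqrt{2\ell\bar v_A}$ and $\varepsilon_k'=(\|G_k'\|-\lambda_0)_+$. By A4, $2\lambda_0\le\lambda_A\le4\omega\lambda_0$. The set $T$ is independent of the errors in $A$. So (S1) gives, outside an event of probability $(p/s)e^{-\ell}+e^{-x}$,

$$\|\varepsilon'\|^2\le2s\bar v_A,\qquad\|G_T'\|^2\le2|T|v_A+4b\bar v_Ax.$$

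For $D=\check B-\bar B$, the first-order condition yields

$$\|ZD\|^2\le\langle G',D\rangle+\langle Z(B_*^A-\bar B),ZD\rangle+\lambda_A\big(\sqrt m\|D\|-\|D_{T^c}\|_{1,2}\big).$$

Hence $\|ZD\|^2+(\lambda_A/2)\|D_{T^c}\|_{1,2}\le\Lambda\|D\|_+$, where

$$\Lambda=\|G_T'\|+\|\varepsilon'\|+\lambda_A\sqrt m+\|Z(B_*^A-\bar B)\|.$$

The preceding bounds give

$$\Lambda^2\le C\{sv_A+\bar v_A(x+m\ell+s\eta\nu)\}\le Cs\lambda_A^2.$$

By (S2), inequality (S5) holds with $\|ZD\|$ as its first term on the right. Lemma 2 gives $\|D\|\le C\Lambda$, and (S11) completes the proof. ∎

### S.5 Proof of Theorem 3

Put $\nu_0=L+\sqrt{|I|L}$. It suffices to prove the bound separately for $sv_A$, for $\bar v_AmL$, and, when $m<s$, for $\bar v_As\min(L,\eta\nu_0)$.

*The first term.* Fix $S$, and let the entries $\Gamma_{kj}$, for $k\in S$ and $j\in A$, be independent and uniform on $\{\pm1/2\}$. If $m<s$, give one population in $I$ fixed coefficients on $S$ that are large enough to make every share at most $\eta$.

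By C1, flipping one sign moves the standardized mean by at most one. Each sign is therefore misclassified with probability at least $\Pr\{N(0,1)>1/2\}>0.3$. The number of sign errors, weighted by the $v_j$, lies in $[0,sv_A]$ and has mean at least $0.3sv_A$. It is thus at least $sv_A/15$ with probability at least $1/4$. The loss is at least a quarter of this weighted count.

*The other terms.* If $p<64s$, then $L$ is bounded and the first term suffices. Suppose $p\ge64s$, and let $1\le q\le s$. A uniformly random $q$-set meets a fixed one in at least $q/2$ points with probability at most $(4q/p)^{q/2}$. So there are $N\ge(p/4q)^{q/2}$ sets of size $q$ whose pairwise symmetric differences exceed $q$. In particular, $N\ge4$ and $\log N\ge qL/4$.

Choose $j_0\in A$ with $v_{j_0}=\bar v_A$. For each of these sets $T$, let $\Gamma^{j_0}=\alpha1_T$. For $i\in I$, let $\Gamma^i$ have independent uniform entries $\pm\theta$ on $T$. Set all other entries to zero. Denote the law of the data by $P_T$, and the law under $\Gamma=0$ by $P_0$.

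Population $j_0$ contributes at most $bq\alpha^2/2$ to $\mathrm{KL}(P_T\|P_0)$. By convexity, each $i\in I$ contributes at most $q\theta^2/2$. By $\mathrm{KL}\le\log(1+\chi^2)$, it also contributes at most

$$\log E\exp\big(\theta^2\zeta^\top Z_{i,T}^\top Z_{i,T}\zeta'\big)\le b^2q\theta^4/2,$$

where $\zeta,\zeta'$ are independent uniform sign vectors. Therefore

$$\mathrm{KL}(P_T\|P_0)\le\tfrac12b^2q\{\alpha^2+|I|\min(\theta^2,\theta^4)\}.$$

For the second term, assume $m\ge1$ and take $q=m$, $\theta=0$ and $\alpha^2=c_0L$. For the third, take $q=s$, $\theta^2=c_0\nu_0/|I|$ and $\alpha^2=c_0\min(L,\eta\nu_0)$. In the latter case every share is at most $\alpha^2/(|I|\theta^2)\le\eta$. Both constructions therefore lie in $\mathcal B$.

If $|I|\le L$, then $|I|\theta^2\le2c_0L$. Otherwise $|I|\theta^4\le4c_0^2L$. For small $c_0=c_0(b)$, the divergence is thus at most $qL/16$. By Fano's inequality, any estimate of $T$ errs with probability at least

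$$1-\frac{qL/16+\log2}{\log N}\ge\frac14.$$

A squared error below $q\alpha^2\bar v_A/4$ would identify $T$. This proves both bounds. ∎

### S.6 Proof of Theorem 4

The condition on the right-hand side implies $n_j\ge Cs$. In Sections S.3 and S.4, the target design enters in only three ways.

First, it enters the bounds on $G^j$. We have $\|\xi_j\|^2\le2n_j$ except with probability $e^{-cn_j}$. Given such a $\xi_j$, the vector $G^j$ is Gaussian with variances at most one and covariance at most $b\,\mathrm{Id}$. It is independent of the other samples, so every use of (S1) remains valid.

Second, we used $\|Z_ju\|\le\sqrt b\|u\|$ for $u$ supported on $S$. This holds except with probability $e^{-cn_j}$, by the usual bound on the norm of a Gaussian matrix.

Third, we used (S5) for a set $T$ of size at most $Cs$ that is independent of $X_j$. We recover it from Gordon's (1988) inequality. For an $n_j\times p$ standard Gaussian matrix $\mathcal G$ and a set $\mathcal K$ of unit vectors with Gaussian width $w$, it states that

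$$\Pr\Big(\inf_{z\in\mathcal K}\|\mathcal Gz\|<\sqrt{n_j-1}-w-t\Big)\le e^{-t^2/2}.$$

Let $\mathcal K$ consist of the vectors $\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$ with $\|u_{T^c}\|_1\le\varrho_0\|u\|$, where $\varrho_0=c\sqrt{n_j/\ell}$. For $\zeta\sim N(0,\Sigma)$,

$$\langle\zeta,u\rangle\le\big\{\|\zeta_T\|+\|(|\zeta|-\sqrt{2\ell})_+\|\big\}\|u\|+\sqrt{2\ell}\,\|u_{T^c}\|_1.$$

Since $E\|(|\zeta|-\sqrt{2\ell})_+\|^2\le4pe^{-\ell}\le4s$, we obtain

$$w\le a^{-1/2}\big(\sqrt{|T|}+2\sqrt s+\sqrt{2\ell}\varrho_0\big)\le\sqrt{n_j}/4.$$

Except with probability $e^{-cn_j}$, it follows that $\|Z_ju\|\ge\sqrt a\|u\|/2$ on this cone. Hence every $u$ satisfies

$$\|u\|\le2a^{-1/2}\|Z_ju\|+\|u_{T^c}\|_1/\varrho_0.$$

Thus (S5) holds with $\varrho=\min(\sqrt d,\varrho_0)$.

Lemma 2 now also requires $\Lambda^2\le c\lambda^2n_j/\ell$ in Section S.3, and $\Lambda^2\le c\lambda_A^2n_j/\ell$ in Section S.4. Since $\lambda^2\ge\ell$ and $\lambda_A^2\ge v_j\ell$, each follows from the condition on the corresponding right-hand side.

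For the lower bound, average over $X_j$. Its contribution to the divergence is still at most $bq\alpha^2/2$. The bound on each sign error follows from Jensen's inequality, because the normal tail is convex and decreasing on $[0,\infty)$ and each column of $Z_j$ has expected norm at most one. ∎
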